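\documentclass[twoside]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\FW}{\mathrm{FW}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

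\title{An Exponential Width Separation between\\ the Familywise Loss and Cross Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The familywise (FW) loss is universally equivalent to the 0-1 loss and, by recent work, as cheap to compute as cross entropy (CE). Universal equivalence does not cover networks whose last hidden layer is much narrower than the number of classes $K$. We show that in this regime the worst-case guarantees of the two losses are exponentially far apart. First, for every distribution and every width above $64\varepsilon^{-4}\log K$, minimizing the FW risk gives accuracy within $\varepsilon$ of the Bayes accuracy. Second, for every large $K$ there are a width $K^{\Omega(1)}$ and a distribution with Bayes accuracy at least $1-\varepsilon$ on which every model with nearly minimal CE has accuracy at most $\varepsilon$. The second result rests on an exact rank threshold: a family of distributions on $\mathrm{poly}(D)$ classes that a $D$-dimensional space of logits fits almost entirely, and of which every $(D-1)$-dimensional space fits almost nothing.
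\end{abstract}

\section{Introduction}

A neural classifier ends with a linear map from $d$ hidden units to $K$ logits. In language modeling and extreme classification, $d$ is much smaller than $K$. Such a network cannot represent every conditional distribution \citep{yang2018}, so the training loss decides what the $d$ units are spent on.

The standard loss is the cross entropy $\calL_{\CE}(\bfz,y)=\log\sum_j e^{z_j}-z_y$. An alternative is the \emph{familywise loss} \citep{fathony2016,duchi2018}. By the threshold identity of \citet{raja2026}, it can be written as
\begin{equation}\label{eq:fw}
\calL_{\FW}(\bfz,y)=1-z_y+\tau^*(\bfz),\qquad\text{where}\quad \textstyle\sum_{j=1}^K (z_j-\tau^*(\bfz))_+=1 .
\end{equation}
\citet{raja2026} use this identity to compute the loss in $O(K)$ time. They argue from universal equivalence that FW should outperform CE, and they leave its role at large vocabulary sizes to future work.

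Universal equivalence concerns a restricted representation followed by an \emph{arbitrary} map to the logits. A network with $d\ll K$ has the opposite shape: a rich representation followed by a \emph{low-rank} map. Both losses are calibrated when $d\ge K$. We ask how far below $K$ the width can go before minimizing the loss no longer guarantees good accuracy. This is not a question of expressiveness, since width two can express any classifier.

\textbf{Our contributions}. We show that the answer is logarithmic in $K$ for FW and polynomial in $K$ for CE.

\emph{An exponential separation.} FW is nearly Bayes optimal at every width above $O(\log K)$ (Theorem~\ref{thm:fw}). Our main result is that CE can fail almost completely at width $K^{\Omega(1)}$, on a distribution for which FW is Bayes optimal at constant width (Theorem~\ref{thm:ce}).

\emph{An exact rank threshold.} A single extra hidden unit lowers the CE of an inaccurate model by a constant (Proposition~\ref{prop:few}). A counterexample must therefore make all $d$ units indispensable, even to a model that gives up on some inputs and some classes. We prove a rank lower bound that is exact and survives such losses (Theorem~\ref{thm:rank}).

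\section{Related work}

\textbf{Previous work on the FW loss}. \citet{duchi2018} proved universal equivalence, and bounded the excess 0-1 risk by $K$ times the excess FW risk. \citet{fathony2016} derived the same loss from an adversarial game. \citet{raja2026} gave fast CPU and GPU kernels. These results do not address the rank of the output layer.

\textbf{The softmax bottleneck}. \citet{yang2018} observed that the width bounds the rank of the matrix of log-probabilities. Later work studies what a narrow output layer can represent. \citet{grivas2022} study classes that can never be predicted. \citet{zucchet2026} show that width $2k$ is necessary and sufficient to represent all uniform distributions on $k$ classes. \citet{godey2026} show that width two can already represent the most likely token and its probability, and then turn to the effect of the bottleneck on gradients. Our result shows that the CE objective itself can reject every accurate model, even under perfect optimization.

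\textbf{Label embedding}. Exact calibration of a convex surrogate needs dimension $K-1$ \citep{ramaswamy2016}. Regression onto fixed, nearly orthogonal code vectors gives approximate guarantees in dimension $O(\log K)$ \citep{hsu2009,zhang2025}. Our FW bound is a short argument with the same codes. Here they serve only as a comparator, because the output layer is learned.

\textbf{Unlucky model sizes}. \citet{blasiok2024} show that minimizing a proper loss yields multicalibration at all but a bounded number of model sizes, and give a matching lower bound for juntas. Proposition~\ref{prop:few} adapts their telescoping argument. It bounds how many widths are bad for CE. Theorem~\ref{thm:ce} shows that a bad width can be exponentially larger than this bound.

\section{The width needed by the two losses}\label{sec:main}

The goal of this section is to compare the minimizers of the two population risks at a given width. Let $P$ be the distribution of $(X,Y)$, with $Y\in\{1,\dots,K\}$, and let $\acc^*$ be its Bayes accuracy.

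\begin{definition}
A \emph{model of width $d$} has logits $\bfz(x)=W\phi(x)$, where $W\in\bbR^{K\times d}$ has rows $W_y$ and $\phi$ is any measurable map into $\bbR^d$. It predicts the smallest index with maximal logit, and $\acc$ is the probability that this index equals $Y$. It is \emph{$\Delta$-optimal} for a loss $\calL$ if its risk $\E\,\calL(\bfz(X),Y)$ is within $\Delta$ of the infimum over all models of width $d$.
\end{definition}

\begin{definition}[Critical width]
The width $d$ is \emph{$\varepsilon$-safe} for $\calL$ and $P$ if, for some $\Delta>0$, every $\Delta$-optimal model of width $d$ has $\acc\ge\acc^*-\varepsilon$. The \emph{critical width} $d_{\calL}(K,\varepsilon)$ is the least $d_0$ such that every $d\ge d_0$ is $\varepsilon$-safe for every $P$ with $K$ classes.
\end{definition}

\subsection{Logarithmic width suffices for the familywise loss}

\begin{theorem}\label{thm:fw}
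Suppose that a Bayes classifier of $P$ takes $M\le K$ values. Let $\chi=0$ if $d\ge M$, and $\chi=2\sqrt{(\log M)/d}$ otherwise. Every model of width $d$ that is $\Delta$-optimal for FW satisfies
\[
\acc^*-\acc\le\sqrt{2\Delta+4\chi}.
\]
\end{theorem}
\emph{Proof:} Appendix~\ref{app:short}. \emph{Idea:} the FW risk is minimized by the one-hot vector of the Bayes label, whatever the probabilities of the other labels. One-hot vectors can be approximated in the sup norm with logarithmic rank, and \eqref{eq:fw} is Lipschitz in that norm.

\subsection{Cross entropy fails at polynomial width}

\begin{theorem}[Main theorem]\label{thm:ce}
For every $\varepsilon\in(0,1/2)$ there is $r_0$ such that the following holds for all integers $r\ge r_0$. Let $d=r(r+1)/2$ and $K\ge 2r^{400}$. There is a distribution with $K$ classes such that
\begin{enumerate}
\item[(a)] $\acc^*\ge1-\varepsilon$, and the Bayes classifier takes $\lceil 5/\varepsilon\rceil$ values;
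\item[(b)] every model of width $d$ that is $(1/\varepsilon)$-optimal for CE has $\acc\le\varepsilon$.
\end{enumerate}
\end{theorem}
\emph{Proof:} Appendix~\ref{app:ce}. \emph{Idea:} the input consists of the Bayes label and an independent vector $a$. With small probability the observed label is replaced by one of many rare classes, drawn from a distribution determined by $a$. Fitting the rare classes saves $\Omega(\log d)$ nats but uses all $d$ dimensions (Section~\ref{sec:rank}). Suppose a model fits them and also predicts two different Bayes labels correctly for the same $a$. A convex combination of the two hidden states makes these labels tie and still fits the rare classes. That combination lies in a fixed hyperplane, which has one dimension too few.

On this distribution, Theorem~\ref{thm:fw} gives $\acc\ge1-\varepsilon-\sqrt{2\Delta}$ for FW at every width from $\lceil5/\varepsilon\rceil$ upward. In the worst case over distributions we obtain the following.

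\begin{corollary}\label{cor:sep}
Fix $\varepsilon\in(0,0.08]$. For an absolute constant $c_0>0$ and all large $K$,
\[
\frac{c_0\log K}{\log\log K}\le d_{\FW}(K,\varepsilon)\le\frac{64\log K}{\varepsilon^4}+1,
\qquad\qquad
\tfrac13K^{1/200}\le d_{\CE}(K,\varepsilon)\le K .
\]
\end{corollary}
\emph{Proof:} Appendix~\ref{app:short}.

\begin{remark}[Restricted architectures]
Each of the two theorems uses optimality only through a comparison with one explicit model. It therefore holds within any family of width-$d$ models that contains that model. The comparator in Theorem~\ref{thm:ce} has its hidden states in an affine hyperplane, so the theorem also covers output layers with biases, at width $d-1$.
\end{remark}

\subsection{Cross entropy fails at only a few widths}

\begin{proposition}\label{prop:few}
Let $R_d$ be the infimum of the CE risk at width $d$. If $d$ is not $\varepsilon$-safe for CE and $P$, then $R_{d+1}\le R_d-\varepsilon^2/4$. Hence each $P$ has at most $4\varepsilon^{-2}\log K$ such widths.
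\end{proposition}
\emph{Proof:} Appendix~\ref{app:short}.

Thus the distribution in Theorem~\ref{thm:ce} has to depend on the width. The theorem also forces $R_d$ to drop by a constant in a single step, although its total decrease is at most $\log K\ll d$. This is why we need a rank bound with no slack.

\section{An exact rank threshold}\label{sec:rank}

For an integer $r$, put
\[
D=\tfrac{r(r+1)}2,\qquad \delta=r^{-30},\qquad N=r^{400},\qquad \ell=\log(N\delta),\qquad \mu=\mathcal N(0,I_r),\qquad\nu=\mathcal N(0,I_r/r).
\]
Draw \emph{class vectors} $u_1,\dots,u_N$ independently from $\mu$. For $a\in\bbR^r$ let
\[
\omega_a(k)=\delta^{-1}\one[\,|\ip{a}{u_k}|\le\delta\,]+\delta^2 .
\]
After normalization, $\omega_a$ is nearly uniform on the roughly $N\delta$ classes in a thin slab around $a^\perp$. Given $G\ge1$, we say that a vector $f\in\bbR^N$ of negated logits \emph{fits} $a$ if
\begin{equation}\label{eq:fit}
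\frac1N\sum_{k=1}^N\omega_a(k)\,|f_k-\ell|\le G\qquad\text{and}\qquad\sum_{k=1}^Ne^{-f_k}\le G .
\end{equation}
The vector with entries $f_k=\ip{aa^\top/|a|^2}{\ \ell I+u_ku_k^\top/\delta^2}$ fits all but a vanishing fraction of $a\sim\nu$, with $G=10$ (Appendix~\ref{app:ce}). As $a$ varies, it stays in a space of dimension $D$. No smaller space fits even a small constant fraction.

\begin{theorem}[Rank threshold]\label{thm:rank}
Fix $G\ge1$ and $c\in(0,1)$. With probability tending to one as $r\to\infty$, every linear subspace $V\subseteq\bbR^N$ with $\dim V<D$ satisfies
\[
\nu\{a:\text{ some }f\in V\text{ fits }a\}\le c .
\]
\end{theorem}
\emph{Proof:} Appendix~\ref{app:rank}. \emph{Idea:} the subspace is arbitrary and need not consist of polynomials in the class vectors. We recover polynomial structure in four steps.
\emph{(i)} A sampling argument extends the model from the $N$ class vectors to all of $\bbR^r$.
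\emph{(ii)} Averaging any bounded function over ten random directions makes it nearly quadratic at small scales (Lemma~\ref{lem:smooth}). Averaging is linear, so it cannot raise the dimension.
\emph{(iii)} If $a$ is almost orthogonal to these directions, the averaging preserves its slab. Then \eqref{eq:fit} forces the quadratic to be nearly a positive multiple of the squared distance to $a^\perp$.
\emph{(iv)} We do this at $66$ base points. If the ratios between the unknown multiples vary, they create almost $2D$ dimensions. If they do not, we can count exactly $D$ (Lemma~\ref{lem:count}).

\section{Discussion}

The two losses differ in what they ask a narrow network to store. FW is minimized by the Bayes label alone. CE also rewards the distribution of the remaining labels, and as the vocabulary grows this reward can outweigh the whole value of predicting correctly. This gives a precise sense in which the expectation of \citet{raja2026} holds for large vocabularies.

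The separation is a worst-case, asymptotic statement about population risk. We have not optimized the exponent $1/200$, and it says nothing at current vocabulary sizes. The construction uses logits of size $\mathrm{poly}(d)$, so it does not address training with weight decay. By Proposition~\ref{prop:few}, CE is safe at most widths for any fixed distribution. We leave open whether $d_{\CE}(K,\varepsilon)=K^{1-o(1)}$, and whether Theorem~\ref{thm:ce} extends from triangular numbers to all large widths.

\clearpage
\appendix
\begin{center}{\Large\bfseries Supplementary Materials}\end{center}

We write $|\cdot|$ for the Euclidean norm, and $\Sym_n$ for the symmetric $n\times n$ matrices with the Frobenius inner product. We use three standard facts.
\begin{itemize}
\item \emph{Auerbach's lemma.} A finite-dimensional normed space has a basis of unit vectors in which every coefficient of every vector $f$ is at most $\|f\|$ in absolute value.
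\item \emph{Mehler's formula} \citep[Chapter 11]{odonnell2014}. If $u,u'\sim\mu$ are jointly Gaussian with cross-covariance $xI$, then $\E F(u)F(u')=\sum_m x^m\|F_m\|_2^2$, where $F_m$ is the degree-$m$ Hermite component of $F\in L^2(\mu)$.
\item \emph{The inequality of \citet{carbery2001}.} Under a log-concave probability density, every nonzero polynomial $p$ of degree at most two satisfies $\Pr[|p|\le x\|p\|_2]\le C\sqrt x$, with $C$ absolute. In particular, $\|p\|_2$ is at most an absolute constant times $\|p\|_1$.
\end{itemize}

\section{Proofs of the short results from Section~\ref{sec:main}}\label{app:short}

For a fixed input, let $p$ be the conditional distribution of $Y$, let $y^*$ be the Bayes label and $\hat y$ the prediction, and put $\mathrm{gap}=p_{y^*}-p_{\hat y}$. Then $\acc^*-\acc=\E\,\mathrm{gap}$.

\begin{proof}[Proof of Theorem~\ref{thm:fw}]
Let $s_j=(z_j-\tau^*)_+$. This is a probability vector, and $s_{\hat y}$ is its largest entry. By \eqref{eq:fw}, the conditional FW risk is at least $1-\ip ps$. Its excess over $1-p_{y^*}$ is therefore at least
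\[
p_{y^*}-\ip ps=\textstyle\sum_js_j(p_{y^*}-p_j).
\]
If $s_{\hat y}\ge p_{y^*}/2$, this is at least $s_{\hat y}\,\mathrm{gap}\ge\mathrm{gap}^2/2$. Otherwise $\ip ps\le s_{\hat y}<p_{y^*}/2$, and it is at least $p_{y^*}/2\ge\mathrm{gap}^2/2$. By Jensen's inequality,
\begin{equation}\label{eq:calib}
(\acc^*-\acc)^2\le2\bigl(\E\,\calL_{\FW}(\bfz(X),Y)-(1-\acc^*)\bigr).
\end{equation}

There are $M$ unit vectors in $\bbR^d$ whose pairwise inner products are at most $\chi$ in absolute value. If $d\ge M$, take them orthonormal. Otherwise take random sign vectors divided by $\sqrt d$. By Hoeffding's inequality each of the $\binom M2$ pairs fails with probability at most $2/M^2$, so some choice works.

Use these vectors as the rows of $W$ for the $M$ Bayes labels, set the other rows to zero, and let $\phi(x)=W_{y^*(x)}$. The logits are within $\chi$ of the one-hot vector $e_{y^*}$ in the sup norm. The threshold $\tau^*$ is monotone and commutes with adding a constant, so $\calL_{\FW}$ is $2$-Lipschitz in that norm. Also $\calL_{\FW}(e_j,y)=\one[j\ne y]$. Hence this model has risk at most $1-\acc^*+2\chi$, and \eqref{eq:calib} gives the claim.
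\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:few}]
Take a model of width $d$, with softmax probabilities $q$. For $\sigma\in\{\pm1\}^K$, append the column $\sigma$ to $W$ and the feature $t=\ip{p-q}{\sigma}$ to $\phi$. By Hoeffding's lemma, the conditional CE changes by
\[
\log\textstyle\sum_jq_je^{t\sigma_j}-t\ip p\sigma\le t\ip{q-p}\sigma+t^2/2=-t^2/2 .
\]
The mean of $t^2$ over uniform $\sigma$ is $|p-q|^2$. Since $q_{\hat y}\ge q_{y^*}$, we have $\mathrm{gap}\le\sqrt2\,|p-q|$. So some $\sigma$ lowers the risk by at least $(\acc^*-\acc)^2/4$. If $d$ is not $\varepsilon$-safe, this gives $R_{d+1}\le R_d+\Delta-\varepsilon^2/4$ for every $\Delta>0$. The count follows because $R_d$ is non-increasing and lies in $[0,\log K]$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
The upper bound for FW follows from Theorem~\ref{thm:fw}. The upper bound for CE follows from Proposition~\ref{prop:few}, since $R_d$ is constant for $d\ge K$. The lower bound for CE is Theorem~\ref{thm:ce} with $r=\lfloor(K/2)^{1/400}\rfloor$.

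For the lower bound for FW, let $X$ be uniform on $\{1,\dots,K-1\}$. Let $Y$ equal $X$ with probability $0.4$, equal $K$ with probability $0.3$, and otherwise be uniform on $\{1,\dots,K-1\}$. Then $\acc^*\ge0.4$, and the constant logits $e_K$ have FW risk $0.7$.

Consider a model of width $1\le d\le c_0\log K/\log\log K$. Let $\bar z$ and $\varsigma$ be the mean and the mean absolute deviation of the first $K-1$ logits. Auerbach's lemma gives vectors $w_k\in\bbR^d$ with mean $\ell_1$ norm at most $d$ such that, on every input, $z_k-\bar z=\ip\theta{w_k}$ with $\|\theta\|_\infty\le\varsigma$. At least $99\%$ of the $w_k$ lie in $[-100d,100d]^d$. Cut this cube into cubes of side $0.1/d$. For small $c_0$ there are $(2000d^2)^d\le K^{1/4}$ of them. Call $k$ \emph{crowded} if its cube holds at least $\sqrt K$ of the vectors. A fraction $0.99-o(1)$ or more of the classes are crowded.

If $X$ is crowded, then $\sqrt K$ logits are at least $z_X-0.1\varsigma$, so \eqref{eq:fw} gives $z_X-\tau^*\le0.1\varsigma+K^{-1/2}$. On every input, \eqref{eq:fw} also gives $\bar z-\tau^*\le\frac1{K-1}$ and $\varsigma/2\le(\tau^*-\bar z)_++\frac1{K-1}$. Hence $\tau^*-\bar z\ge\varsigma/2-o(1)$. For crowded $X$, the conditional risk is thus
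\[
1-0.4(z_X-\tau^*)-0.3(z_K-\tau^*)+0.3(\tau^*-\bar z)\ \ge\ 1-0.3s_K-o(1).
\]
This is at least $0.7-o(1)$. It is at least $0.85-o(1)$ if $\hat y\ne K$, because then $s_K\le1/2$. For other $X$ the conditional risk is at least $1-p_{y^*}=0.6-o(1)$. So a $0.001$-optimal model has $\Pr[\hat y\ne K]\le0.04$, and therefore $\acc\le0.31$.
\end{proof}

\section{Proof of Theorem~\ref{thm:ce}}\label{app:ce}

From now on $r$ is large. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the fixed parameters, such as $\varepsilon$, $G$ and $c$, but not on $r$. The constants $C,C_0,C_1$ are absolute. Let $\varepsilon_0=\varepsilon/5$ and $M=\lceil1/\varepsilon_0\rceil$, and note that $d=D$.

\paragraph{The distribution.}
Put $t_k=\ip a{u_k}/|a|$. Call $a$ \emph{typical} if $|a|\in[1/2,2]$ and
\[
\frac\delta4\le\frac1N\sum_k\one[\,|\ip a{u_k}|\le\delta\,]\le2\delta,\qquad
\frac1N\sum_ke^{-t_k^2/\delta^2}\le\delta,\qquad\frac1N\sum_kt_k^2\le2 .
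\]
For fixed $a$ the $t_k$ are independent standard Gaussians. The three averages have means $(1+o(1))\sqrt{2/\pi}\,\delta/|a|$, at most $\delta/\sqrt2$, and $1$. By Chebyshev's and Markov's inequalities, with probability $1-o(1)$ the typical $a$ have $\nu$-measure $1-o(1)$.

Fix class vectors for which this measure is at least $1/2$ and the conclusion of Theorem~\ref{thm:rank} holds. We use that theorem with $c=\varepsilon_0/M^2$ and a constant $G=G(\varepsilon)$ given below.

For typical $a$, the mean of $\omega_a$ lies in $[1/4,3]$, and $\frac1N\sum_k\omega_a(k)t_k^2/\delta^2\le4\cdot2+2=10$. Let $p_a$ be the probability vector proportional to $\omega_a$. Then
\begin{equation}\label{eq:pa}
\max_kp_a(k)\le8e^{-\ell},\qquad\textstyle\sum_kp_a(k)\,t_k^2/\delta^2\le40 .
\end{equation}
There are $M$ \emph{frequent} classes, indexed by $i$ or $j$, and $N$ \emph{rare} classes, indexed by $k$. The remaining classes never occur. The input is $X=(a,j)$, where $a\sim\nu$ is conditioned to be typical and $j$ is an independent uniform frequent class. The label is $j$ with probability $1-2\varepsilon_0$, a uniform frequent class with probability $\varepsilon_0$, and a rare class drawn from $p_a$ with probability $\varepsilon_0$. The Bayes label is $j$, which proves (a).

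\paragraph{Nearly optimal models fit the rare classes.}
Define the convex function
\[
J_a(\bfz)=\sum_{i=1}^M\calL_{\CE}(\bfz,i)+\Bigl(\sum_kp_a(k)\calL_{\CE}(\bfz,k)-\ell+3\Bigr).
\]
The bracket is nonnegative, because $p_a$ has entropy at least $\ell-\log8$ by \eqref{eq:pa}. So the conditional CE risk is at least $\varepsilon_0(\ell-3)+(\varepsilon_0/M)J_a(\bfz)$.

For the comparator, identify $\bbR^d$ with $\Sym_r$ and let $\phi(a,j)=aa^\top/|a|^2$. Take the row $\ell I$ for each frequent class, $-u_ku_k^\top/\delta^2$ for the rare class $k$, and $-(\log K)I$ for each unused class. The log-partition function is at most $\ell+\log(M+2)$. By \eqref{eq:pa}, the risk is at most $\varepsilon_0\ell+\log(M+2)+40$.

Now fix a $(1/\varepsilon)$-optimal model. Comparing the two bounds gives
\[
\E J_a(\bfz(a,j))\le(M/\varepsilon_0)\bigl(\log(M+2)+43+1/\varepsilon\bigr).
\]
So there is $J=J(\varepsilon)$ such that $J_a(\bfz(a,j))\le J$ with probability at least $1-\varepsilon_0$.

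Suppose that $J_a(\bfz)\le J$. Let $i$ be frequent and put $f_k=z_i-z_k$. Then $\sum_ke^{-f_k}\le e^{\calL_{\CE}(\bfz,i)}\le e^J$. Since $f_k\le\calL_{\CE}(\bfz,k)$, we have $\sum_kp_a(k)(f_k-\ell)\le J$. By \eqref{eq:pa} and $x_+\le e^x$, we have $\sum_kp_a(k)(\ell-f_k)_+\le8e^J$. Therefore
\begin{equation}\label{eq:Jfit}
J_a(\bfz)\le J\quad\Longrightarrow\quad(z_i-z_k)_k\text{ fits }a\text{ with }G=3(J+16e^J).
\end{equation}

\paragraph{They rarely predict two labels.}
Say that $i$ is \emph{served} at $a$ if the model predicts $i$ on the input $(a,i)$ and $J_a(\bfz(a,i))\le J$. Suppose that $i<i'$ are both served at $a$. Then $W_i\ne W_{i'}$, since otherwise $i'$ would never be predicted.

The functional $\ip{W_i-W_{i'}}{\cdot}$ is nonnegative at $\phi(a,i)$ and nonpositive at $\phi(a,i')$. It vanishes at some point $\phi^*$ of the segment between them, and $J_a(W\phi^*)\le J$ by convexity. By \eqref{eq:Jfit}, $a$ is fitted by an element of
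\[
V_{ii'}=\bigl\{(\ip{W_i-W_k}{\phi})_k:\ \phi\perp W_i-W_{i'}\bigr\}.
\]
This space does not depend on $a$ and has dimension at most $D-1$. By Theorem~\ref{thm:rank}, such $a$ have $\nu$-measure at most $c$, hence probability at most $2c$. Summing over pairs, two labels are served with probability at most $M^2c=\varepsilon_0$.

So the model predicts $j$ with probability at most $\varepsilon_0+\varepsilon_0+1/M\le3\varepsilon_0$. Since $\Pr[Y\ne j]\le2\varepsilon_0$, we get $\acc\le5\varepsilon_0=\varepsilon$. This proves (b). \qed

\section{Proof of Theorem~\ref{thm:rank}}\label{app:rank}

\subsection{Averaging makes every function locally quadratic}

The next lemma is a Gaussian form of the smoothing property of Radon transforms. The spectral approach to averages over random subspaces is also used by \citet{klartag2011}.

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $F\in L^2(\mu)$ and $s\in(0,1/2]$. Let $\Xi$ be an $r\times10$ standard Gaussian matrix, $\eta\sim\mu$, and $\zeta$ a uniform unit vector in $\bbR^{10}$, all independent. Put
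\[
\bar F(\Xi,\eta)=\E_\zeta F\bigl(\sqrt{1-s^2}\,\Xi\zeta+s\eta\bigr),
\]
and let $\tilde F(\Xi,\cdot)$ be the projection of $\bar F(\Xi,\cdot)$ in $L^2(\mu)$ onto the polynomials of degree at most two. Then $\E(\bar F-\tilde F)^2\le Cs^6\,\E_\mu F^2$.
\end{lemma}

\begin{proof}
Let $B_j$ be the mean over $\Xi$ of the squared norm of the degree-$j$ Hermite component of $\bar F(\Xi,\cdot)$. Let $\eta'$ have correlation $x\in[0,1]$ with $\eta$, and let $\vartheta=\ip\zeta{\zeta'}$ for an independent copy $\zeta'$ of $\zeta$. We compute $\E\bar F(\Xi,\eta)\bar F(\Xi,\eta')$ by Mehler's formula, once given $\Xi$ and once given $(\zeta,\zeta')$:
\[
\sum_jB_jx^j=\sum_m\|F_m\|_2^2\ \E\bigl(s^2x+(1-s^2)\vartheta\bigr)^m .
\]
The expansions converge absolutely, so we may compare coefficients. Put $\varrho=s^2+(1-s^2)|\vartheta|$. Using $\binom mj\le\binom m3\binom{m-3}{j-3}$ and $\sum_m\binom m3\varrho^{m-3}=(1-\varrho)^{-4}$, we get
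\[
\sum_{j\ge3}B_j\le s^6\sum_{m\ge3}\|F_m\|_2^2\ \E\binom m3\varrho^{m-3}\le s^6(1-s^2)^{-4}\,\E(1-|\vartheta|)^{-4}\ \E_\mu F^2 .
\]
The density of $\vartheta$ is proportional to $(1-\vartheta^2)^{7/2}$, so $\E(1-|\vartheta|)^{-4}$ is finite.
\end{proof}

\subsection{Counting dimensions}

Let $n=r-11$. Let $\calC\subset\bbR^{11}$ consist of the $66$ unit vectors $e_i$ and $(e_i+e_j)/\sqrt2$ with $i<j$. The map $Q\mapsto(v^\top Qv)_{v\in\calC}$ is an isomorphism from $\Sym_{11}$ to $\bbR^{66}$, and
\begin{equation}\label{eq:D}
D=\tfrac{n(n+1)}2+11n+66 .
\end{equation}

\begin{lemma}[Dimension count]\label{lem:count}
Let $\calU$ be a linear subspace of $(\Sym_n\times\bbR^n\times\bbR)^{\calC}$. Let $b\sim\mathcal N(0,I_n/r)$, and let $\alpha$ be independent and uniform on the unit ball of $\bbR^{11}$. Suppose that on a set of pairs $(b,\alpha)$ of probability $\Omega(1)$ we have $|b|\le2$, and there are numbers $g_v=g_v(b,\alpha)$ between two positive constants such that
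\begin{equation}\label{eq:point}
\bigl(g_v\,bb^\top,\ g_v\ip\alpha v\,b,\ g_v\ip\alpha v^2\bigr)_{v\in\calC}
\end{equation}
is within $O(r^{-5/2})$ of $\calU$. Then $\dim\calU\ge D$.
\end{lemma}

\begin{proof}
We first record a spanning property. If $B$ is a set of vectors $b$ of outer probability $\Omega(1)$, the Carbery--Wright inequality gives $\sup_{b\in B}|b^\top Qb|=\Omega(1/r)$ for every unit $Q\in\Sym_n$. By duality, every unit matrix is a linear combination of the $bb^\top$, $b\in B$, whose coefficients have absolute sum $O(r)$. The same holds for unit vectors of $\bbR^n$ and the $b\in B$. Likewise, if $\alpha$ ranges over a set of probability $\Omega(1)$, every unit element of $\bbR\times\bbR^{11}\times\Sym_{11}$ is a combination of the $(1,\alpha,\alpha\alpha^\top)$ with absolute sum $O(1)$. We also use that a subspace within distance less than one of every unit vector is the whole space.

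Rescale \eqref{eq:point} so that $g_{e_1}=1$. The \emph{fiber} of $b$ is the set of $\alpha$ for which $(b,\alpha)$ is in the given set. By Fubini's theorem, the $b$ whose fibers have probability $\Omega(1)$ themselves have probability $\Omega(1)$. Call such a $b$ \emph{flexible} if some $g_v(b,\cdot)$ takes two values more than $r^{-5/4}$ apart on the fiber, and \emph{stiff} otherwise. One of the two types has outer probability $\Omega(1)$.

\emph{Flexible case.} Losing a factor of $66$, we may assume that $v$ is the same for all these $b$. Project $\calU$ onto the matrix coordinates indexed by $e_1$ and $v$. The projection is within $O(r^{-5/2})$ of two points $(bb^\top,g\,bb^\top)$ and $(bb^\top,g'bb^\top)$ with $|g-g'|>r^{-5/4}$. So it is within $O(r^{-5/4})$ of $(0,bb^\top)$ and of $(bb^\top,0)$. By the spanning property, it is within $O(r^{-1/4})$ of every unit vector. Hence $\dim\calU\ge n(n+1)\ge D$.

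\emph{Stiff case.} For a stiff $b$, freeze the $g_v$ at one point of the fiber. This moves each point \eqref{eq:point} by $O(r^{-5/4})$ and makes it linear in $(1,\alpha,\alpha\alpha^\top)$. By the spanning property for $\alpha$, the point
\[
\bigl(x\,g_v\,bb^\top,\ g_v\ip qv\,b,\ g_v\,v^\top Qv\bigr)_{v\in\calC}
\]
is within $O(r^{-5/4})$ of $\calU$ whenever $(x,q,Q)$ has norm $O(1)$.

Keep the matrix coordinate of $e_1$, the vector coordinates of $e_1,\dots,e_{11}$, and all $66$ scalar coordinates. By \eqref{eq:D}, these form a space of dimension $D$. In it we obtain the following points, each with zeros in all other coordinates:
\begin{itemize}
\item $(x,q,Q)=(1,0,0)$ gives $bb^\top$ in the matrix coordinate;
\item $(x,q,Q)=(0,e_i/g_{e_i},0)$ gives $b$ in the $i$-th vector coordinate;
\item $(x,q,Q)=(0,0,Q)$ gives any unit vector in the scalar coordinates.
\end{itemize}
By the spanning property for $b$, the projection of $\calU$ is within $O(r^{-1/4})$ of every unit vector. Hence $\dim\calU\ge D$.
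\end{proof}

\subsection{A continuum of classes}

For constants $L,\Lambda\ge1$, define the cost of the value $x$ at the pair $(a,u)$ by
\[
\psi(a,u,x)=\frac1\delta\Bigl(|x-\ell|\,\one[\,|\ip au|\le\delta\,]+e^{-L}(L+\ell-x)_+\,\one[\,|\ip au|\le2\Lambda\delta\,]\Bigr).
\]
The first term keeps $x$ near $\ell$ on the slab. The second asks $x$ to be larger on most of a wider slab.

\begin{proposition}\label{prop:cont}
For every $G_1\ge1$ there are $L,\Lambda\ge1$ such that the following holds for every fixed $c_1>0$ and all large $r$. Let $\theta,w:\bbR^r\to\bbR^{D-1}$ be measurable, with $\|\theta(a)\|_\infty\le r^{61}$ and $\|w(u)\|_1\le r^4$ everywhere. Then
\[
\nu\bigl\{a:\ \E_{u\sim\mu}\,\psi(a,u,\ip{\theta(a)}{w(u)})\le G_1\bigr\}<c_1 .
\]
\end{proposition}

\begin{proof}
Suppose not, and let $A$ be the part of this set with $|a|\in[1/2,2]$. Then $\nu(A)\ge c_1/2$. Put
\[
\lambda=r^{-3},\qquad h=\delta/\lambda,\qquad\rho=\lambda/2,\qquad\sigma=\sqrt{1-\rho^2-h^2}.
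\]

\emph{Step 1: averaging.} Let $\Xi$ be an $r\times11$ standard Gaussian matrix and let $\eta\sim\mu$. For $v\in\calC$, let $\zeta$ be a uniform unit vector in $v^\perp\subset\bbR^{11}$, and put
\begin{equation}\label{eq:u}
u=\sigma\,\Xi v+\rho\,\Xi\zeta+h\eta,\qquad\bar w_v(\eta)=\E_\zeta\,w(u).
\end{equation}
Note that $u\sim\mu$. For fixed $\Xi$, let $\tilde w_v$ be the coordinatewise projection of $\bar w_v$ onto the polynomials of degree at most two.

The restriction of $\Xi$ to $v^\perp$ is independent of $\Xi v$. So we can condition on $\Xi v$ and apply Lemma~\ref{lem:smooth} to each coordinate of $w(\sigma\Xi v+\sqrt{\rho^2+h^2}\,\cdot\,)$, with $s=h/\sqrt{\rho^2+h^2}\le2r^{-24}$. This gives $\E|\bar w_v-\tilde w_v|=O(s^3r^4)=O(r^{-68})$.

Call $\Xi$ \emph{regular} if its singular values lie in $[\sqrt r/2,2\sqrt r]$ and $\E_\eta|\bar w_v-\tilde w_v|\le r^{-67}$ for all $v$. The first condition fails with probability $e^{-\Omega(r)}$, and the second with probability $O(1/r)$. Since $|\theta(a)|\le r^{62}$, a regular $\Xi$ satisfies
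\begin{equation}\label{eq:err}
\E_\eta\,|\ip{\theta(a)}{\bar w_v-\tilde w_v}|\le r^{-5}\qquad\text{for all }a\text{ and }v.
\end{equation}

\emph{Step 2: choosing $\Xi$.} Fix $a\in A$ and condition on $\Xi^\top a=h\alpha$, where $|\alpha|\le1$. Put
\[
t=\sigma\ip\alpha v+\ip a\eta,\qquad\text{so that}\qquad\ip au=h\bigl(t+\rho\ip\alpha\zeta\bigr).
\]
Thus $|t|\le\lambda/2$ implies $|\ip au|\le\delta$, and $|t|\le\Lambda\lambda$ implies $|\ip au|\le2\Lambda\delta$.

Given also $\zeta$, the component of $u$ orthogonal to $a$ is a standard Gaussian on $a^\perp$. It is independent of $\ip au$, which is Gaussian with standard deviation at least $h/2$. Hence, on $\{|\ip au|\le1\}$, the conditional law of $u$ has density at most $C/h$ with respect to $\mu$.

Let $S=\ip{\theta(a)}{\bar w_v}-\ell$, and define
\[
\mathcal E(S)=\E_\eta\Bigl[|S|\,\one[\,|t|\le\lambda/2\,]+e^{-L}(L-S)_+\one[\,|t|\le\Lambda\lambda\,]\Bigr].
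\]
The variable $t$ does not depend on $\zeta$. By Jensen's inequality in $\zeta$ and the density bound, the conditional mean of $\mathcal E(S)$ over $\Xi$ is at most $(C/h)\,\delta G_1=CG_1\lambda$. By Markov's inequality, with conditional probability at least $1/2$,
\begin{equation}\label{eq:good}
\mathcal E(S)\le C_0G_1\lambda\quad\text{for all }v\in\calC,\qquad\text{where }C_0=132C .
\end{equation}

Call $(a,\Xi)$ \emph{good} if $a\in A$, $|\Xi^\top a|\le h$, and \eqref{eq:good} holds. For $a\in A$ we have $\Pr_\Xi[|\Xi^\top a|\le h]=\Omega(h^{11})$. So an independent pair, with $a\sim\nu$, is good with probability $\Omega(h^{11})$.

If the singular values of $\Xi$ lie in $[\sqrt r/2,2\sqrt r]$, then $\Xi^\top a$ has density $O(1)$ under $a\sim\nu$, so $\Pr_a[|\Xi^\top a|\le h]=O(h^{11})$. Irregular matrices therefore account for probability at most $e^{-\Omega(r)}+O(h^{11}/r)=o(h^{11})$ of the good pairs. We can thus fix a regular $\Xi$ whose good $a$ have $\nu$-measure $\Omega(h^{11})$.

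Identify the orthogonal complement of the columns of $\Xi$ with $\bbR^n$, and let $b$ be the projection of $a$ onto it. Then $a\mapsto(b,\alpha)$ is a linear bijection. Under $\nu$, the vector $b\sim\mathcal N(0,I_n/r)$ is independent of $\alpha$, and $\alpha$ has density $O(h^{11})$. So the good pairs $(b,\alpha)$ have probability $\Omega(1)$ under the law in Lemma~\ref{lem:count}. They satisfy $|b|\le|a|\le2$.

\emph{Step 3: each quadratic is nearly a square.} Fix a good $a$ and $v\in\calC$, and let $R=\ip{\theta(a)}{\tilde w_v}-\ell$. By \eqref{eq:err} and \eqref{eq:good}, $\mathcal E(R)\le(C_0+1)G_1\lambda$. Since $R$ has degree at most two, we can write
\[
R=R_0+tR_1+\gamma t^2,
\]
where $\gamma$ is a number and $R_0,R_1$ depend only on the component of $\eta$ orthogonal to $a$.

The variable $t$ is independent of that component. It is Gaussian with mean in $[-1,1]$ and standard deviation in $[1/2,2]$, so its density on $[-1,1]$ is bounded below by an absolute constant. We may therefore replace its law in $\mathcal E(R)$ by Lebesgue measure, at the cost of an absolute factor. All norms on univariate quadratics are equivalent, so the two terms of $\mathcal E(R)$ give, for an absolute $C_1\ge1$,
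\begin{equation}\label{eq:coef}
\E|R_0|+\lambda\,\E|R_1|+\lambda^2|\gamma|\le C_1G_1,\qquad
\E\int_{-\Lambda\lambda}^{\Lambda\lambda}(L-R)\,dt\le C_1G_1e^L\lambda .
\end{equation}
The term $tR_1$ integrates to zero. Dividing the second bound by $2\Lambda\lambda$ gives
\[
\gamma\Lambda^2\lambda^2/3\ \ge\ L-C_1G_1-C_1G_1e^L/(2\Lambda).
\]
We choose $L=C_1G_1+2$ and $\Lambda=C_1G_1e^L$. Then $g_v:=\lambda^2\gamma$ lies in $[3/\Lambda^2,\,C_1G_1]$.

By \eqref{eq:coef} and $\ell=O(\log r)$, the polynomial
\[
\lambda^2\ip{\theta(a)}{\tilde w_v}-g_vt^2=\lambda^2(\ell+R_0+tR_1)
\]
has $L^1(\mu)$ norm $O(\lambda)$. Also $1-\sigma\le\lambda$ and $|a-b|\le2h/\sqrt r$, so $t$ is within $O(\lambda)$ of $\ip b\eta+\ip\alpha v$ in $L^2(\mu)$. Hence
\begin{equation}\label{eq:square}
\lambda^2\ip{\theta(a)}{\tilde w_v(\eta)}-g_v\bigl(\ip b\eta+\ip\alpha v\bigr)^2
\end{equation}
has $L^1(\mu)$ norm $O(r^{-3})$. By Carbery--Wright, its $L^2(\mu)$ norm is also $O(r^{-3})$.

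\emph{Step 4: conclusion.} A polynomial $\eta^\top Q\eta+2\ip q\eta+x$ has mean $\operatorname{tr}Q+x$ and variance $2|Q|^2+4|q|^2$. So its coefficient vector $(Q,q,x)$ has norm at most $O(\sqrt r)$ times its $L^2(\mu)$ norm. Restricting $\eta$ to $\bbR^n$ does not increase the norm of the coefficients.

Let $\calU$ be the image of $\bbR^{D-1}$ under the linear map that sends $\theta$ to the coefficients of the restricted polynomials $(\lambda^2\ip\theta{\tilde w_v})_{v\in\calC}$. By the bound on \eqref{eq:square}, every good pair $(b,\alpha)$ gives a point \eqref{eq:point} within $O(r^{-5/2})$ of $\calU$. Lemma~\ref{lem:count} gives $\dim\calU\ge D$, a contradiction.
\end{proof}

\subsection{From finitely many classes to the continuum}

The last step adapts a sampling argument from property testing of dense graphs \citep{goldreich1998}: the values of a solution on a small sample determine an approximate solution everywhere.

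\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Put $G_0=2G+1$ and $G_1=6(G_0+5)/c$, and take $L,\Lambda$ from Proposition~\ref{prop:cont}. We work on two events of probability $1-o(1)$, neither of which depends on $V$. The first is that $|u_k|\ge\sqrt r/2$ for all $k$. The second is \eqref{eq:unif} below.

Suppose that $V$ violates the conclusion, and enlarge it to dimension $D-1$. The set of fitted $a$ is measurable, since \eqref{eq:fit} depends on $a$ only through finitely many slab indicators.

\emph{Step 1: bounded coordinates.} Apply Auerbach's lemma to $V$ with the norm $\frac1N\sum_k|f_k|$. It gives vectors $w_k\in\bbR^{D-1}$ with $\frac1N\sum_k\|w_k\|_1\le D$, such that each $f\in V$ has the form $f_k=\ip\theta{w_k}$ with $\|\theta\|_\infty\le\frac1N\sum_k|f_k|$. If $f$ fits $a$, then $\omega_a\ge\delta^2$ gives $\|\theta\|_\infty\le G/\delta^2+\ell\le r^{61}$. Moreover $e^{-L}(L+x)_+\le e^x$ and $e^\ell=N\delta$, so \eqref{eq:fit} gives
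\[
\Psi(a,\theta):=\frac1N\sum_k\psi(a,u_k,\ip\theta{w_k})\le2G .
\]

Replace $w_k$ by zero whenever $\|w_k\|_1>r^4$. This affects at most a fraction $r^{-2}$ of the indices. For each of them $\E_{a\sim\nu}\psi(a,u_k,0)=O(\ell)$, because $\ip a{u_k}$ has density $O(1)$. So the increase in $\Psi$ is bounded by a nonnegative function of $a$ with mean $o(1)$.

Next round all entries of $\theta$ and $w_k$ toward zero, to multiples of $r^{-100}$. Each inner product changes by $O(r^{-37})$. Since $\psi$ is $(2/\delta)$-Lipschitz in its last argument, $\Psi$ changes by $o(1)$.

Now $\theta$ and $w_k$ lie in fixed finite sets $\Theta$ and $\calW$. These sets have size $\exp(O(r^2\log r))$ and satisfy the norm bounds of Proposition~\ref{prop:cont}. On them, $0\le\psi\le r^{96}$. With the modified $w_k$, we have $\min_{\theta\in\Theta}\Psi(a,\theta)\le G_0$ on a set of $a$ of measure at least $c/2$.

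\emph{Step 2: a small sample determines $\theta$.} For a list $I$ of $m=r^{195}$ indices, let $\Psi_I$ be the average of the same terms over $I$. If the indices are independent and uniform, then for each $a$ Hoeffding's inequality gives
\[
\Pr_I\Bigl[\max_{\theta\in\Theta}|\Psi_I(a,\theta)-\Psi(a,\theta)|>1\Bigr]\le2|\Theta|e^{-2r^3}\le e^{-r^3}.
\]
Fix an $I$ for which the $a$ with such a deviation have measure at most $e^{-r^3}$. Let $\theta_I(a)$ be the first minimizer of $\Psi_I(a,\cdot)$ in a fixed ordering of $\Theta$, and let $A_I=\{a:\Psi_I(a,\theta_I(a))\le G_0+1\}$. Then
\[
\nu(A_I)\ge c/3,\qquad\int_{A_I}\Psi(a,\theta_I(a))\,d\nu(a)\le G_0+2+r^{96}e^{-r^3}\le G_0+3 .
\]

\emph{Step 3: extending $w$.} For $u\in\bbR^r$ define
\[
\Gamma(u)=\min_{w\in\calW}\int_{A_I}\psi(a,u,\ip{\theta_I(a)}w)\,d\nu(a)\ \in[0,r^{96}],
\]
and let $w(u)$ be the first minimizer. By Step 2, $\frac1N\sum_k\Gamma(u_k)\le G_0+3$.

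The function $\Gamma$ is determined by the list $I$, the values $(w_k)_{k\in I}$, and the class vectors $(u_k)_{k\in I}$. The first two have at most $(N|\calW|)^m\le\exp(r^{198})$ possible values. Fix one of them and condition on $(u_k)_{k\in I}$. The other class vectors, at least $N/2$ in number, remain independent with law $\mu$. By Hoeffding's inequality, the average of $\Gamma$ over them is at least $\E_\mu\Gamma-1$, except with probability $\exp(-r^{208})$. The indices in $I$ change the average by $O(mr^{96}/N)=o(1)$. By a union bound, with probability $1-o(1)$,
\begin{equation}\label{eq:unif}
\E_\mu\Gamma\le\frac1N\sum_k\Gamma(u_k)+2\qquad\text{for every choice of }I\text{ and }(w_k)_{k\in I}.
\end{equation}
On this event,
\[
\int_{A_I}\E_{u\sim\mu}\,\psi(a,u,\ip{\theta_I(a)}{w(u)})\,d\nu(a)=\E_\mu\Gamma\le G_0+5 .
\]
By Markov's inequality, the integrand exceeds $G_1$ on a subset of $A_I$ of measure at most $c/6$. It is therefore at most $G_1$ on a set of measure at least $c/6$. This contradicts Proposition~\ref{prop:cont} with $c_1=c/6$.
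\end{proof}

\end{document}
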